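# A measurement-driven 3-SAT solver is universal for quantum witness search: Polynomial-time factoring from a linear angle schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measurement-driven SAT solver of Benjamin, Zhao and Fitzsimons encodes truth values in two non-orthogonal states and measures the clauses repeatedly while the angle between these states grows. Whether it can achieve a super-quadratic speed-up has been open. We prove that, after a classical polynomial-time reduction, it solves every NP search problem that quantum computers solve in polynomial time. Given a 3-CNF formula and a quantum circuit that finds one of its solutions, we construct a second 3-CNF formula whose solutions decode to solutions of the first. On this formula, the solver with a linear angle schedule succeeds in expected polynomial time. The formula repeats clauses, which may be checked in the listed order or drawn at random. If factoring has no randomized polynomial-time classical algorithm, the speed-up is superpolynomial. The formulas can also be chosen so that the fixed-angle algorithm of Schreiber, Kramer, Nietner and Eisert, run for its prescribed number of cycles, needs time $2^{n^{\Omega(1)}}$ at every angle. For that algorithm, this disproves the instance-by-instance form of their conjecture that fixed and evolving angles are polynomially equivalent. The instances are engineered, and the polynomials have very large degree.

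## I. Introduction

Boolean satisfiability (SAT) is a standard test case for quantum optimization. Amplitude amplification accelerates many classical SAT solvers quadratically, and much less is known about larger speed-ups. One candidate is the measurement-driven solver of Ref. [1]. It starts in a product state, measures one clause at a time, and has a single control parameter, the rotation angle $\theta$. Schreiber, Kramer, Nietner and Eisert [2] bounded its runtime at fixed $\theta$ in terms of a spectral gap and asked whether it can give a super-quadratic advantage. They also conjectured that letting $\theta$ evolve gains at most a polynomial factor over the best fixed angle.

In this work, we determine what the evolving-angle solver can do in polynomial time, up to reductions. **An NP search problem reduces to 3-SAT instances on which the solver takes polynomial time if and only if it has a polynomial-time quantum algorithm** (Theorem 9 and Corollary 10). A linear sweep of the angle suffices. In particular, the solver factors integers in polynomial time.

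This is not apparent from its definition. Every clause projector is a tensor product, every ground space is spanned by encoded classical assignments, and all qubits are rotated by the same angle. The algorithm has no step at which a chosen quantum gate could be applied.

Conceptually, the computation takes place in *metastable* states. At small angles, an unsatisfiable set of clauses can have highly entangled states that pass all checks for a long time. We arrange for one of them to be the history state of a quantum circuit. The spectral gap of the full Hamiltonian plays no role, and Section IV uses this to separate the evolving-angle solver from the fixed-angle algorithm of Ref. [2].

Technically, we show that copying a variable gives it its own effective angle. Variables with very small effective angles then let three-literal clauses impose polynomial equations on the amplitudes of the other variables.

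The result is complexity-theoretic. The formulas contain a description of the circuit and repeat clauses, and we make no claim about random or industrial instances.

## II. Background

### A. The rotated encoding

Variables take values $\pm1$, with $+1$ meaning true. A 3-CNF formula is a list of clauses with at most three literals each. The list may contain repetitions.

Write $|\circ\rangle=|+\rangle$ and $|\bullet\rangle=-|-\rangle$, and call these states *empty* and *occupied*. The state in which exactly the qubits of $S$ are occupied is $|S\rangle$, so that $|+\rangle^{\otimes n}=|\varnothing\rangle$. With $t=\tan(\theta/2)$, the encoding of Refs. [1, 2] is

$$|\Theta_\pm\rangle=\frac{|\circ\rangle\pm t|\bullet\rangle}{\sqrt{1+t^2}}.\tag{1}$$

An assignment $y$ is encoded by the product state $|\Theta_y\rangle$, which equals the computational basis state $|y\rangle$ at $\theta=\pi/2$. The projector $P_C$ of a clause $C$ has one factor for each literal, projecting orthogonally to the state that makes the literal true. A *check* of $C$ measures $\{1-P_C,P_C\}$ and *passes* on the first outcome. The common kernel of the clause projectors is spanned by the encoded solutions [1].

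We will let each qubit $v$ have its own parameter $s_v\in(0,1]$ in place of $t$. Put $\sigma_v=|\circ\rangle\langle\bullet|_v$ and

$$\hat Z_v=s_v^{-1}\sigma_v+s_v\sigma_v^\dagger .\tag{2}$$

Then $\hat Z_v|\Theta_\pm\rangle=\pm|\Theta_\pm\rangle$ and $\|\hat Z_v\|=1/s_v$. For a function $f$ of the variables, let $\hat f=f(\hat Z)$, so that $\hat f|\Theta_y\rangle=f(y)|\Theta_y\rangle$. The map $f\mapsto\hat f$ respects sums and products. The indicator of $v=a$ becomes the rank-one operator

$$\tfrac12(1+a\hat Z_v)=\tfrac12\big(|\circ\rangle+as_v|\bullet\rangle\big)\big(\langle\circ|+as_v^{-1}\langle\bullet|\big).\tag{3}$$

Hence the indicator $V_C$ that $C$ is violated satisfies

$$\hat V_C^\dagger\hat V_C=P_C\prod_{v\in C}\Big(\frac{1+s_v^2}{2s_v}\Big)^2 .\tag{4}$$

All vectors below are real.

### B. The evolving-angle solver

> **Algorithm 1 (Linear schedule).** Input: a list $\varphi$ of $m$ clauses and a number of cycles $L$.
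>
> 1. Prepare $|+\rangle^{\otimes n}$.
> 2. For $j=1,\dots,L$, perform one cycle of checks at the angle $\theta_j=\pi j/(2L)$. Restart if a check fails.
> 3. Measure in the computational basis. Return the outcome if it satisfies $\varphi$, and restart otherwise.

In the *listed order*, a cycle checks the $m$ clauses in turn. In the *random order*, it checks $m$ independent uniformly random entries of the list, so repetitions act as weights. Our analysis covers both.

### C. On the quantum-classical separation for SAT

The discussion in Ref. [2] centers on worst-case exponents under the exponential time hypothesis. Recent preprints announce classical $2^{o(n)}$-time algorithms for 3-SAT [3, 4]. Our separation does not depend on that hypothesis. It compares polynomial with superpolynomial time on a family of instances, and its only hardness assumption concerns factoring.

### D. Related works

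The solver has been extended to general frustration-free Hamiltonians with randomly chosen terms [5], to weak measurements [6], and to gap-amplified Zeno dragging [7]. The general runtime guarantees in Refs. [2, 5, 7] are stated in terms of spectral gaps. To our knowledge, no superpolynomial speed-up had been proved for the SAT solver.

Adiabatic and dissipative computation are universal when their local terms can be chosen freely [8–10]. Ref. [11] obtains a superpolynomial advantage in optimization by applying Shor's algorithm to specially designed instances. Engineered instances have also been used to exhibit advantages for adiabatic optimization [12] and for a compressed form of QAOA [13].

Our proof borrows several ideas: history states and their particle encoding [8, 9, 14], the even and odd states of cat codes [15], the linearization of polynomial equations on monomials (see Ref. [16]), and locally consistent distributions as in the Sherali–Adams hierarchy [17].

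## III. Universality of the evolving-angle solver

### A. Structure of the analysis

The input is a 3-CNF formula $\varphi_0$ and a quantum circuit that outputs a solution of $\varphi_0$ with probability at least $1/2$. The proof has four parts.

1. **Separate angles.** We reduce Algorithm 1 to a differential equation in which variables have individual angles and clauses have weights (Sections III B and III C).
2. **Polynomial equations.** We express the circuit by equations and encode these in clauses (Sections III D and III E).
3. **Running the circuit.** A weak clause starts the computation, the growing angle drives it to its end, and a switch variable then disables it (Section III F).
4. **Inferring the solution.** The output survives until $\theta=\pi/2$ (Section III G).

We first normalize the circuit. Toffoli and Hadamard gates are universal [18]. Using a spare qubit, we may take every gate to be NOT, Toffoli or a pair of Hadamards. These are orthogonal matrices with entries in $\frac12\mathbb Z$. We run as many copies of the circuit as the input has bits and reversibly select a successful one. Finally, we rotate the output qubits so that the assignment is read by measuring their Pauli $X$ operators.

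Let $N$, polynomial in the input size, bound the size of $\varphi_0$, the number $q$ of qubits and the number of gates. By padding the input, we may assume that $N$ is large. We call a quantity *negligible* if it is $N^{-\omega(1)}$. The normalized circuit fails with negligible probability.

Our small parameter is

$$\epsilon=3^{-p},\qquad p=4\lceil c_0\log_3N\rceil,\tag{5}$$

where the constant $c_0$ is fixed in Section III H. The notation $O^*(\cdot)$ hides powers of $N$ whose exponents do **not** depend on $c_0$. The degree of $\operatorname{poly}(N)$ may depend on $c_0$.

### B. Giving every variable its own angle

A *block* consists of variables $y_1,\dots,y_M$ and the clauses $(y_1\vee\neg y_i)$ and $(\neg y_1\vee y_i)$ for $2\le i\le M$. Let $J(\theta)$ be the isometry that sends $|\circ\rangle$ and $|\bullet\rangle$ to the normalizations of $\sum_St^{|S|}|S\rangle$, summed over even and odd sets respectively. Define $J(0)$ by continuity.

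**Lemma 1 (Blocks).** *Let $0<\theta\le\pi/2$.*

*(a) The sum of the block's clause projectors has kernel $\operatorname{im}J(\theta)$ and gap at least $t^2\sin^2\theta$.*

*(b) $J(\theta)$ maps the states (1) with parameter $s$ to $|\Theta_\pm\rangle^{\otimes M}$, where $s^2=\tanh(\frac M2\ln\sec\theta)$.*

*(c) For $0\le\theta'\le\pi/2$, we have $\|J(\theta)^\dagger J(\theta')-1\|=O(M(\theta-\theta')^2)$.*

*Proof.* (a) The two clauses on $\{1,i\}$ project onto vectors with overlap $\cos^2\theta$. Their sum is therefore at least $\sin^2\theta\,\Pi_i$, where $\Pi_i$ projects onto their span. Write $\psi(S)=t^{|S|}F(S)$ and $\pi(S)=t^{2|S|}$. Then

$$\|\Pi_i\psi\|^2=\sum_{\{S,S'\}}\min_c\big[\pi(S)(F(S)-c)^2+\pi(S')(F(S')-c)^2\big],$$

where $S'=S\triangle\{1,i\}$. Within a parity class, $S$ is determined by $S\setminus\{1\}$. The product weight $\pi_0(S)=t^{2|S\setminus\{1\}|}$ satisfies $t^2\pi_0\le\pi\le\pi_0$. By the Efron–Stein inequality for $\pi_0$, each class contributes at least $t^2\min_c\sum_S\pi(S)(F(S)-c)^2$ to $\sum_i\|\Pi_i\psi\|^2$. The two minima add up to the squared distance from $\psi$ to $\operatorname{im}J$.

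(b) The two product states have the same even part and opposite odd parts. Their overlap is $\cos^M\theta=(1-s^2)/(1+s^2)$.

(c) The $\theta$-derivative of either column of $J$ has squared norm $\operatorname{Var}(|S|)/\sin^2\theta$, where the variance is taken under $\pi$ conditioned on the parity. We show that this variance is $O(Mt^2)$. If $Mt^2\le1$, this holds because the total weights of sizes $j+2$ and $j$ have ratio at most $(Mt^2)^2/((j+1)(j+2))$. If $Mt^2\ge1$, each parity has probability $(1\pm\cos^M\theta)/2\ge0.4$ under a binomial distribution of variance at most $Mt^2$.

Since $\sin\theta\ge t$, each column moves at speed $O(\sqrt M)$. The columns are real unit vectors of different parity, which gives the claim. ∎

**Definition 2 (Weighted formula and flow).** A *weighted formula* $\Phi$ is a 3-CNF formula with a rate $\kappa_v\in(0,1]$ for each variable and a weight $w_C>0$ for each clause. For $\Gamma>0$, its *flow* is

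$$\dot\psi=-H(\tau)\psi,\qquad\psi(0)=|\varnothing\rangle,\qquad H(\tau)=\Gamma\tau^6\sum_Cw_C\hat V_C^\dagger\hat V_C,\tag{6}$$

with parameters $s_v(\tau)^2=\tanh(\kappa_v\tau^2)$.

Note that $0\le\dot s_v\le s_v/\tau\le\sqrt{\kappa_v}$. By (4), a variable of $C$ contributes to $H$ the factor $\tau^2/(1-e^{-4\kappa_v\tau^2})$. Thus $H$ is regular at $\tau=0$.

Call $v$ *frozen* once $\kappa_v\tau^2\ge N^2$. Then $1-s_v\le2e^{-2N^2}$. On any $\operatorname{poly}(N)$ frozen variables, the linear map $|y\rangle\mapsto|\Theta_y\rangle$ differs negligibly from the identity, and its remaining total variation is negligible. All variables are frozen at time $\tau_f=N/\sqrt{\min_v\kappa_v}$. Let $\Pi_\Phi$ project onto the computational basis states that satisfy $\Phi$.

**Proposition 3 (The solver implements the flow).** *Let $\Phi$ have size $\operatorname{poly}(N)$. Suppose that its rates and weights are integer powers of $3$ between $1/\operatorname{poly}(N)$ and $\operatorname{poly}(N)$. In polynomial time, one can compute a 3-CNF list $\varphi$ and an integer $L_0=\operatorname{poly}(N)$ with the following properties.*

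*The solutions of $\varphi$ are those of $\Phi$, with variables copied and two false variables appended. For $L_0\le L\le NL_0$ and either order, the success probability $P$ of one attempt of Algorithm 1 satisfies*

$$\sqrt P\ge\|\Pi_\Phi\psi(\tau_f)\|-\epsilon^2,$$

*where $\psi$ is the flow with $\Gamma=256L/(\pi L_0)$.*

*Proof.* Let $M$ be a power of $9$ and $Q$ an integer. Both will be polynomial in $N$, and $M$ is chosen first.

Replace each variable $v$ by a block of size $\kappa_vM$. Add two variables that unit clauses force to be false. Let $E$ be the list of all block clauses and these two unit clauses. Write each clause $C$ of $\Phi$ on the first variables of its blocks, pad it to three literals with the false variables, and take $w_C/w_{\min}$ copies. Call the resulting clauses $C_1,\dots,C_{m'}$, and set

$$\varphi=(E^Q,C_1,E^Q,C_2,\dots,C_{m'},E^Q),\qquad L_0=w_{\min}M^{7/2}.$$

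Here $E^Q$ denotes $Q$ repetitions of $E$.

*One cycle.* Let $J$ now be the product of the block isometries, with $|\Theta_-\rangle$ on the two padding qubits. With $\tau^2=\frac M2\ln\sec\theta$, Lemma 1(b) gives the parameters of Definition 2. Between encoded values of a block, the projector of a literal has matrix element $\sin^2\theta$ if both values falsify the literal, and $0$ otherwise. A padding literal also contributes $\sin^2\theta$. For a copy $C_i$ of $C$, therefore,

$$B_i:=J^\dagger P_{C_i}J=\sin^6\theta\;\hat V_C^\dagger\hat V_C.\tag{7}$$

The clauses of $E$ have kernel $\operatorname{im}J$ and gap $\Delta=\Omega(L^{-4})$ at every angle of the schedule.

Consider the listed order. By the detectability lemma [19], one pass through $E$ has norm at most $(1+\Delta/|E|^2)^{-1/2}$ on $(\operatorname{im}J)^\perp$. Taking $Q$ polynomially large, a passed cycle equals $JKJ^\dagger$ to any prescribed inverse-polynomial accuracy, with $K=\prod_i(1-B_i)$.

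For the random order, Jensen's inequality shows that it suffices to bound the projection of the *mean* unnormalized state onto the solutions. The mean cycle is $(1-H_\varphi/m)^m$, where $H_\varphi$ is the sum of all listed projectors. Start from a unit vector, and let $\chi_i$ be the vector after $i$ factors. Its energy is at most $m/(2i+1)$. Its component $\chi_i^\perp$ outside $\operatorname{im}J$ thus has squared norm at most $m/((2i+1)Q\Delta)$. Moreover,

$$\Big\|J^\dagger\chi_{i+1}-\Big(1-\frac1m\sum_kB_k\Big)J^\dagger\chi_i\Big\|\le\frac{m'}m\|\chi_i^\perp\|.$$

Summing over $i$, the mean cycle is within $O(m'/\sqrt{Q\Delta})$ of $JKJ^\dagger$, now with $K=(1-\sum_kB_k/m)^m$.

In both cases $K$ is a contraction, and $K^\dagger$ fixes every encoded solution of $\Phi$. If $\sum_i\|B_i\|\le1$, then $K=1-\sum_iB_i+O((\sum_i\|B_i\|)^2)$.

*Many cycles.* By Lemma 1(c), replacing every $J(\theta_j)^\dagger J(\theta_{j-1})$ by the identity costs $O(n/L)\le\operatorname{poly}(N)M^{-5/2}$ in total. The padding qubits obey the same bound. It remains to study $K_L\cdots K_1|\varnothing\rangle$.

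For $\tau_j\le\tau_f$, up to relative errors $O(\tau_f^2/M)$,

$$\sin^6\theta_j=\frac{64\tau_j^6}{M^3},\qquad\tau_j-\tau_{j-1}=\frac{\pi\sqrt M}{4L}.$$

So $\sum_iB_i=(\tau_j-\tau_{j-1})H(\tau_j)$ to the same relative accuracy. On $[0,\tau_f]$, both $\|H\|$ and $\|\dot H\|$ are bounded by a polynomial in $N$ that does not depend on $M$. The errors of these Euler steps add, because both evolutions are contractions. The state at the first $\tau_j\ge\tau_f$ is therefore within $\operatorname{poly}(N)/M$ of $\psi(\tau_f)$.

Finally, let $\sum_y\xi_y|y\rangle$ be a unit vector in $\operatorname{im}\Pi_\Phi$. Each remaining cycle preserves the overlap of the state with $\sum_y\xi_y|\Theta_y\rangle$. This vector varies negligibly, since all variables are frozen. Choosing $M$ and then $Q$ large enough makes the total error smaller than $\epsilon^2$. ∎

From now on we work with the flow and assume $1\le\Gamma\le100N$.

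### C. Following a trial state

Write $\|\chi\|_H=\langle\chi|H|\chi\rangle^{1/2}$. The next lemma takes the place of an adiabatic theorem and needs no spectral gap.

**Lemma 4 (Tracking).** *Let $\dot\psi=-H\psi$ on an interval, with $H\ge0$ and $\|\psi\|\le1$. Let $\eta(\tau)$ be a differentiable path such that, for every vector $\chi$,*

$$|\langle\dot\eta|\chi\rangle|\le R(\tau)\|\chi\|_H+\rho(\tau)\|\chi\|.$$

*Put $\delta=\big(\int(\|\eta\|_H+R)^2d\tau\big)^{1/2}+\int\rho\,d\tau$. Then $\langle\eta|\psi\rangle$ changes by at most $\delta$. If $R=0$ and $\psi=\eta$ initially, then $\|\psi-\eta\|\le2\delta$ throughout.*

*Proof.* The derivative of $\langle\eta|\psi\rangle$ has modulus at most $(\|\eta\|_H+R)\|\psi\|_H+\rho$. The loss of squared norm gives $2\int\|\psi\|_H^2\le1$, and Cauchy–Schwarz proves the first claim.

For the second, let $\chi=\psi-\eta$. Then

$$\tfrac d{d\tau}\|\chi\|^2\le-2\|\chi\|_H^2+2\|\chi\|_H\|\eta\|_H+2\rho\|\chi\|\le\tfrac12\|\eta\|_H^2+2\rho\|\chi\|.$$

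Integrate and solve the resulting quadratic inequality for $\max\|\chi\|$. ∎

### D. Encoding polynomial equations into clauses

We distinguish *primary* and *auxiliary* variables. Let $f$ be a sum of a bounded number of terms $\pm I$, where each $I$ is the indicator of a conjunction of between two and six primary literals. Assume that some term is positive. In the following constraints, literals and auxiliary variables are read as numbers in $\{0,1\}$.

The *gadget* for $f$ has three kinds of constraints.

- **Products.** Each conjunction is computed by its own chain $z=l_1l_2$, $z'=zl_3$, and so on.
- **Sums.** The positive terms are added by a tree of constraints $z=z'+z''$ over the integers, giving $z^+$. The negative terms likewise give $z^-$.
- **Output.** We require $z^+=z^-$, or $z^+=0$ if there are no negative terms.

Products and sums are the *internal* constraints, and each has a fresh output variable. Every constraint has at most three variables. We write it with one clause for each violating assignment. Let $g_z$ be the polynomial in the primary variables that $z$ would equal if the sums were allowed to exceed $1$.

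Consider $O^*(1)$ gadgets with disjoint auxiliary variables, all with parameter $s_{\rm a}$. Let $s_{\min}$ be the smallest primary parameter. We identify a primary vector with its product with the auxiliary vacuum.

**Lemma 5 (Gadgets).** *(a) For any vector $\chi$, let $\delta_{\rm int}$ be the maximum of $\|\hat V_C\chi\|$ over internal clauses. Then*

$$\|(\hat z-\hat g_z)\chi\|=O(s_{\min}^{-8}\delta_{\rm int}),\qquad\|\hat f\chi\|\le O(s_{\min}^{-8}\delta_{\rm int})+\sum_{C\text{ output clause of }f}\|\hat V_C\chi\|.$$

*(b) There is a linear map $\mathcal D(\tau)$ on primary vectors, commuting with the primary operators $\hat Z_v$, with the following properties. For a unit vector $\eta$, put $\delta_{\rm a}=s_{\rm a}s_{\min}^{-8}$, or $\delta_{\rm a}=s_{\rm a}$ if $\eta=|\varnothing\rangle$. Then $\|\mathcal D\eta-\eta\|$ and $\tau\|\dot{\mathcal D}\eta\|$ are $O^*(\delta_{\rm a})$, and*

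$$\|\hat V_C\mathcal D\eta\|=\begin{cases}O^*(\delta_{\rm a})&\text{if $C$ is internal},\\O(\|\hat f\eta\|)+O^*(\delta_{\rm a})&\text{if $C$ is an output clause of $f$.}\end{cases}$$

*Proof.* (a) The defect of an internal constraint, such as $z-z'l$ or $z-z'-z''$, is a bounded linear combination of its indicators $V_C$. By induction along the gadget, $z-g_z$ is a bounded sum of defects, each multiplied by at most four primary literals. Each literal has operator norm at most $1/s_{\min}$. This gives the first bound. The second follows from $f=g_{z^+}-g_{z^-}$.

(b) For each constraint, we choose a signed measure of total mass one on its auxiliary variables. The measure depends on the primary assignment and gives each $z$ the mean $g_z$.

- For a product, take the point mass at the true values.
- For a sum, give $(z',z'',z)=(1,0,1)$ and $(0,1,1)$ the masses $g_{z'}$ and $g_{z''}$.
- For an output, give $(z^+,z^-)=(1,1)$ and $(1,0)$ the masses $g_{z^-}$ and $f$. If there is no $z^-$, give $z^+=1$ the mass $f$.

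In the last two cases, the remaining mass goes to the all-zero assignment. The mean of $V_C$ is then $0$ for an internal clause, and $0$ or $f$ for an output clause.

For a set $T$ of auxiliary variables within one constraint, let $q_T$ be the mean of the product of their $\pm1$ values. This is well defined because two constraints share at most one auxiliary variable. Put $q_T=0$ for all other sets, and define

$$\mathcal D\eta=\sum_Ts_{\rm a}^{|T|}\,(\hat q_T\eta)\otimes|T\rangle.$$

There are $O^*(1)$ nonzero terms, $q_\varnothing=1$, and each $q_T$ is a bounded combination of monomials of degree at most six. A monomial of degree at most eight has operator norm at most $s_{\min}^{-8}$, and it maps $|\varnothing\rangle$ to a vector of norm at most one. Together with $\dot s_v\le s_v/\tau$, this bounds $\mathcal D\eta-\eta$ and $\dot{\mathcal D}\eta$.

Let $W$ be the set of auxiliary variables of $C$. By (3),

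$$\|\hat V_C\mathcal D\eta\|\le2^{3/2}\big\|\langle\varnothing|_W\hat V_C\mathcal D\eta\big\|.$$

For $T\subseteq W$, we have $\langle\varnothing|_W\prod_{z\in T}\hat Z_z=s_{\rm a}^{-|T|}\langle T|_W$, which cancels the powers of $s_{\rm a}$ belonging to $W$. The component in which all other auxiliary qubits are empty is thus the mean of $V_C$, applied as an operator to $\eta$. Every other component retains a factor $s_{\rm a}$ and involves primary monomials of degree at most eight. ∎

The equation $f=0$ need not have any Boolean solution. Lemma 5 shows that the gadget nevertheless has low energy on $\mathcal D\eta$ whenever $\hat f\eta$ is small.

### E. Encoding a circuit into a formula

The *work variables* are clock variables $c_1,\dots,c_\Lambda$ and two *rails* $r_{i,0},r_{i,1}$ for each circuit qubit $i$. The qubit value $b$ is represented by occupying $r_{i,b}$. All work variables have the same parameter $s$.

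We define unit vectors $\xi_\ell$ on the rails, starting from $\xi_1=|\varnothing\rangle$. Each later step has one or more polynomials $f$ and a multiplier $\gamma_\ell$.

For each qubit $i$ in turn, we make one *creation step*, which occupies $r_{i,0}$, and then $p$ *gain steps*, which leave the rails unchanged:

$$\begin{aligned}\text{creation:}&\quad f=c_\ell r_{i,0}-c_{\ell-1},&\gamma_\ell&=s,\\\text{gain:}&\quad f=(c_\ell-3c_{\ell-1})\,r_{i,0},&\gamma_\ell&=3.\end{aligned}\tag{8}$$

Then each gate $G$, acting on a set $I$ of qubits, gives a step with $\xi_\ell=G\xi_{\ell-1}$ and $\gamma_\ell=1$. Writing $r_b=\prod_{i\in I}r_{i,b_i}$, its polynomials are

$$f_b=2c_\ell r_b-\sum_{b'}2G_{bb'}\,c_{\ell-1}r_{b'},\qquad b\in\{0,1\}^I.\tag{9}$$

Each of these *circuit polynomials* has bounded integer coefficients, no constant term, and degree $e_f\in\{2,3,4\}$. For large $N$, we have $\Lambda\le N^2$.

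The primary variables of $\Phi$ are the work variables and a *switch* $d$. Let $V_d$ be the indicator that $d$ is false. The formula has three parts.

1. **Circuit.** For each circuit polynomial $f$, include the gadget for $V_df$. To do so, expand each monomial as a signed sum of conjunctions, and put $\neg d$ first in each conjunction.
2. **Source.** Include the clause $(d\vee c_1)$.
3. **Verification.** Represent the variable of $\varphi_0$ held by output qubit $i$ as the product $r_{i,0}r_{i,1}$. For each clause of $\varphi_0$ and each assignment of its rails that violates it, include the gadget for the indicator of that assignment.

The rates are $1$ for the switch, $\epsilon^2$ for the work variables and $\epsilon^{48}$ for the auxiliary variables. The weights are as follows.

| Clauses | Weight |
|---|---|
| Internal clauses of all gadgets | $\epsilon^{-16}$ |
| Output clauses for $V_df$ | $\epsilon^{2e_f-3}$ |
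| Source | $\epsilon^{9/4}$ |
| Output clauses of the verification | $\epsilon^{24}$ |

Every solution of $\Phi$ decodes to a solution of $\varphi_0$. Conversely, let $Y$ be the set of primary assignments in which $d$ is true and the rails decode to a solution of $\varphi_0$. For $y\in Y$, all values $g_z(y)$ are Boolean, and $(y,g(y))$ satisfies $\Phi$.

We always have $s_{\rm a}\le\epsilon^{24}\tau$. For $\tau\le N$,

$$\epsilon\tau/2\le s\le\epsilon\tau,\qquad s_d\ge\min(\tau,1)/2.\tag{10}$$

Let $|\ell\rangle$ be the work state in which $c_\ell$ is the only occupied clock variable and the rails are in the state $\xi_\ell$. These states are orthonormal, and we call their span $\mathcal L$. The *history state* is the unit vector

$$h=\sum_\ell h_\ell|\ell\rangle,\qquad h_\ell\propto a_\ell:=\gamma_2\gamma_3\cdots\gamma_\ell>0,$$

with $a_1=1$. A creation step and its gain steps together multiply the amplitude by $s/\epsilon$. Thus $h$ moves from the beginning of the computation to its end as $\tau$ passes $1$.

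**Lemma 6 (History state).** *Let $1/N\le\tau\le N$, and write $F_f=s^{e_f}\hat f$.*

*(a) $\|F_fh\|=O^*(\epsilon^2)$ for every circuit polynomial $f$.*

*(b) For every unit vector $w\in\mathcal L$ orthogonal to $h$ and every work vector $\chi$,*

$$|\langle w|\chi\rangle|\le O^*(\epsilon^{-1})\max_f\|F_f\chi\|+O^*(\epsilon)\|\chi\|.$$

*(c) $\|\dot h\|=O^*(1)$. If $|\tau-1|\le1/N$, then $h_1,h_\Lambda=\Omega(1/N)$.*

*Proof.* Obtain $F_f^0$ from $F_f$ by replacing each $\hat Z_v$ with $\sigma_v/s$. Since $s\hat Z_v=\sigma_v+s^2\sigma_v^\dagger$, we have $\|F_f-F_f^0\|=O(s^2)$. For a creation step, for example,

$$F_f^0=\sigma_{c_\ell}\sigma_{r_{i,0}}-s\,\sigma_{c_{\ell-1}}.$$

In every case, the definitions of $\xi_\ell$ and $\gamma_\ell$ give $F_f^0h=0$. This proves (a).

For (b), put $u_\ell=\langle\ell|\chi\rangle$. We claim that

$$|u_\ell-\gamma_\ell u_{\ell-1}|=O\big(\max_f\|F_f^0\chi\|\big).\tag{11}$$

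We pair $F_f^0\chi$ with vectors whose clock is empty. For a creation or gain step, the difference in (11) equals $\langle\sigma_{r_{i,0}}\xi_\ell|F_f^0\chi\rangle$. For a gate, write $\sigma_b=\prod_{i\in I}\sigma_{r_{i,b_i}}$. Since $G^{T}\xi_\ell=\xi_{\ell-1}$,

$$\sum_b\langle\sigma_b\xi_\ell|F_{f_b}^0\chi\rangle=2(u_\ell-u_{\ell-1}).$$

This proves (11).

Now telescope the identities

$$\frac{u_j}{a_j}-\frac{u_{j-1}}{a_{j-1}}=\frac{u_j-\gamma_ju_{j-1}}{a_j}.$$

If $s\le\epsilon$, any product of consecutive multipliers is at most $3^p$. Hence $a_\ell/a_j\le1/\epsilon$ for $j\le\ell$, and we telescope from the first step. If $s\ge\epsilon$, any such product is at least $s$. Hence $a_\ell/a_j\le1/\epsilon$ for $j\ge\ell$, and we telescope from the last step. In both cases, the vector $(u_\ell)$ is within $O^*(\epsilon^{-1})\max_f\|F_f^0\chi\|$ of a multiple of $(a_\ell)$. Replacing $F_f^0$ by $F_f$ proves (b).

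For (c), each $a_\ell$ is a constant times $s^j$ with $j\le q$, so $\|\dot h\|\le q\dot s/s\le N^2$. If $|\tau-1|\le1/N$, then $s/\epsilon=1+O(1/N)$. All $a_\ell$ are then $O(1)$, while $a_1=1$ and $a_\Lambda=(s/\epsilon)^q=\Omega(1)$. The claim follows from $\Lambda\le N^2$. ∎

The equations thus control deviations from $h$ with strength about $\epsilon$, while $h$ violates them only by about $\epsilon^2$. The weights $\epsilon^{2e_f-3}$ place the flow between these two scales.

### F. Running the circuit

Write $s_d=\tan\alpha$, so that $\alpha$ increases from $0$ towards $\pi/4$. On the switch qubit, define

$$|{\rm off}\rangle=\cos\alpha|\circ\rangle+\sin\alpha|\bullet\rangle,\qquad|{\rm on}\rangle=-\sin\alpha|\circ\rangle+\cos\alpha|\bullet\rangle.$$

The state $|{\rm off}\rangle$ encodes true. By (4), $\hat V_d^\dagger\hat V_d=|{\rm on}\rangle\langle{\rm on}|/\sin^22\alpha$.

**Proposition 7 (The computation reaches its end).** *At time $\tau=N$, the flow satisfies*

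$$|\langle{\rm off},\Lambda|\psi(N)\rangle|\ge\Omega(N^{-4}\epsilon^{5/4})-O^*(\epsilon^{3/2}).$$

*Proof.* Split $H=H_0+H_{\rm src}$, where $H_{\rm src}$ is the term of the source clause. Let $U(\tau',\tau)$ be the propagator of $\dot\chi=-H_0\chi$.

*Step 1: without the source, the vacuum hardly moves.* Apply Lemma 4 to $H_0$ and the path $\mathcal D|\varnothing\rangle$, with $R=0$. A circuit polynomial has no constant term, so $\|\hat V_d\hat f|\varnothing\rangle\|=O(s)$. By Lemma 5(b), its output clauses contribute

$$O^*(\epsilon^{e_f-3/2}\cdot\epsilon)=O^*(\epsilon^{3/2})$$

to the $H_0$-norm of the path. The other clauses and the derivative of the path contribute less. Hence

$$\|U(\tau,0)|\varnothing\rangle-|\varnothing\rangle\|=O^*(\epsilon^{3/2})\qquad(\tau\le N).$$

*Step 2: the source acts to first order.* For $\tau\le N$, equations (3) and (10) give

$$\|H_{\rm src}\|=O^*(\epsilon^{1/4}),\qquad\|H_{\rm src}|\varnothing\rangle\|\le\frac{\Gamma\tau^6\epsilon^{9/4}}{s\,s_d}\le\frac{4\Gamma\epsilon^{5/4}\tau^5}{\min(\tau,1)}.\tag{12}$$

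By Duhamel's formula, $\delta=\max_{\tau\le N}\|\psi(\tau)-|\varnothing\rangle\|$ satisfies $\delta\le O^*(\epsilon^{5/4})+O^*(\epsilon^{1/4})\delta$. For large $c_0$, this gives $\delta=O^*(\epsilon^{5/4})$. Inserting this bound into the same formula yields

$$\psi(N)=|\varnothing\rangle-\int_0^NU(N,\tau)H_{\rm src}(\tau)|\varnothing\rangle\,d\tau+O^*(\epsilon^{3/2}).\tag{13}$$

*Step 3: follow the desired state backwards.* On $[1/N,N]$, define

$$\eta=|{\rm off}\rangle\otimes u+b\,|{\rm on}\rangle\otimes h,$$

where $u(\tau)\in\mathcal L$ and $b(\tau)\in\mathbb R$ solve

$$\dot u=\dot\alpha\,b\,h,\qquad\dot b=-\dot\alpha\langle h|u\rangle,\qquad u(N)=|\Lambda\rangle,\quad b(N)=0.\tag{14}$$

Then $\|\eta\|=1$, and differentiation gives

$$\dot\eta=|{\rm on}\rangle\otimes w,\qquad w=\dot\alpha\big(u-\langle h|u\rangle h\big)+b\dot h.$$

The vector $w$ lies in $\mathcal L$, is orthogonal to $h$, and has norm $O^*(1)$.

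For any vector $\chi$, let $\chi'$ be its component with the switch in $|{\rm on}\rangle$ and the auxiliary qubits empty. Lemma 5(a) and the table of weights give

$$\|F_f\chi'\|\le s^{e_f}\|\hat V_d\hat f\chi\|=O^*(\epsilon^{3/2})\|\chi\|_{H_0}.$$

By Lemma 6(b),

$$|\langle\dot\eta|\chi\rangle|\le O^*(\epsilon^{1/2})\|\chi\|_{H_0}+O^*(\epsilon)\|\chi\|.$$

The same bound holds for the derivative of $\mathcal D\eta$, because $\delta_{\rm a}=O^*(\epsilon^{16})$ on this interval.

Next, $\|\mathcal D\eta\|_{H_0}=O^*(\epsilon^{1/2})$. Indeed, by Lemmas 5(b) and 6(a), the circuit outputs contribute $O^*(\epsilon^{-3/2}\epsilon^2)$. The verification outputs contribute $O^*(\epsilon^{12}\epsilon^{-6})$, and the internal clauses contribute $O^*(\epsilon^{-8}\epsilon^{16})$. Lemma 4 now shows that, for all $\chi$ and all $\tau\in[1/N,N]$,

$$\langle{\rm off},\Lambda|U(N,\tau)|\chi\rangle=\langle\eta(\tau)|\chi\rangle+O^*(\epsilon^{1/2})\|\chi\|.\tag{15}$$

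*Step 4: the contributions do not cancel.* From (3),

$$\langle\eta|H_{\rm src}|\varnothing\rangle=\Gamma\tau^6\epsilon^{9/4}\,\frac{\sin\alpha}{\sin^22\alpha}\,\frac{1+s^2}{4s}\;b\,h_1.\tag{16}$$

Only the sign of $b$ is in question. Let $\beta(\tau)=\int_\tau^N\dot\alpha\,h_\Lambda$, which is nonnegative and nonincreasing. Equation (14) gives

$$b(\tau)=\beta(\tau)-\int_\tau^N\dot\alpha(x)\int_x^N\dot\alpha(x')\,\langle h(x)|h(x')\rangle\,b(x')\,dx'\,dx.$$

Let $b_{\max}$ be the maximum of $|b|$ on $[\tau,N]$. The switch turns by less than $\pi/4$, so the double integral has modulus at most $(\pi^2/32)b_{\max}\le b_{\max}/3$. The same bound holds at every later time. Hence $b_{\max}\le\frac32\beta(\tau)$, and so $b(\tau)\ge\beta(\tau)/2\ge0$.

Near $\tau=1$, we have $\dot\alpha=\Omega(1)$. By Lemma 6(c), $h_1=\Omega(N^{-1})$ and $\beta=\Omega(N^{-2})$ on $[1-1/N,1]$. The integral of (16) over $[1/N,N]$ is therefore $\Omega(\Gamma N^{-4}\epsilon^{5/4})$. By (12), the times $\tau\le1/N$ contribute only $O(\Gamma N^{-5}\epsilon^{5/4})$ to (13). Since $\langle{\rm off},\Lambda|\varnothing\rangle=0$, combining (12), (13) and (15) proves the proposition. ∎

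### G. Inferring the solution

The switch is frozen from time $N$ on. The verification remains too weak to disturb the output until the work variables have frozen as well. After that, the auxiliary variables are dragged to their correct values.

**Proposition 8 (The output survives).**

$$\|\Pi_\Phi\psi(\tau_f)\|\ge|\langle{\rm off},\Lambda|\psi(N)\rangle|-O^*(\epsilon^2).$$

*Proof.* On $[N,N/\epsilon]$, use the trial path $\mathcal D|{\rm off},\Lambda\rangle$. Here $s_{\min}\ge\epsilon$ and $\delta_{\rm a}=O^*(\epsilon^{15})$. The source annihilates this vector, and $\hat V_d\hat f|{\rm off},\Lambda\rangle=0$ for every circuit polynomial. By Lemma 5(b), its $H$-norm is

$$O^*(\epsilon^{-3})\big(\epsilon^{-8}\epsilon^{15}+\epsilon^{12}\epsilon^{-6}\big)=O^*(\epsilon^3).$$

Its total variation is $O^*(\epsilon^{15})$. By Lemma 4 with $R=0$, the overlap $\langle{\rm off},\Lambda|\psi\rangle$ changes by $O^*(\epsilon^{5/2})$ on this interval.

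At time $N/\epsilon$, all primary variables are frozen. Expand $|{\rm off},\Lambda\rangle=\sum_y\lambda_y|y\rangle$ in their computational basis. The computational-basis value of a rail is the observable $\sigma+\sigma^\dagger$. On a pair of rails with one particle, the product of the two values therefore acts as the Pauli $X$ of the circuit qubit. By the normalization of the circuit, $\sum_{y\notin Y}\lambda_y^2$ is negligible.

On $[N/\epsilon,\tau_f]$, use the path

$$\eta(\tau)=\sum_{y\in Y}\lambda_y\,|y\rangle\otimes|\Theta_{g(y)}(\tau)\rangle.$$

It starts within $O^*(\epsilon^{23})$ of $|{\rm off},\Lambda\rangle$. Replacing $|y\rangle$ by $|\Theta_y\rangle$ changes it negligibly and gives a vector in $\ker H$. So $\|\eta\|_H$ is negligible.

The derivative $\dot\eta$ has one term of norm at most one for each auxiliary variable $z$. This term lies in the range of

$$\Pi_z=\sum_{y\in Y}|y\rangle\langle y|\otimes\big(1-|\Theta_{g_z(y)}\rangle\langle\Theta_{g_z(y)}|\big)_z.$$

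By (4), $\|\Pi_z\chi\|\le\|(\hat z-\sum_yg_z(y)|y\rangle\langle y|)\chi\|$. The diagonal operator here differs negligibly from $\hat g_z$. Lemma 5(a), with $s_{\min}\ge1/2$, thus gives the hypothesis of Lemma 4 with $R=O^*(\epsilon^8\tau^{-3})$ and negligible $\rho$. Hence $\langle\eta|\psi\rangle$ changes by $O^*(\epsilon^8)$.

At time $\tau_f$, the vector $\eta$ has norm at most one and negligible distance from $\operatorname{im}\Pi_\Phi$. ∎

### H. Overall time complexity

**Theorem 9 (Universality).** *There is a classical polynomial-time algorithm that takes a 3-CNF formula $\varphi_0$ and a quantum circuit, and outputs a 3-CNF list $\varphi$, with repetitions, and a polynomially bounded integer $L$ such that:*

1. *Every solution of $\varphi$ decodes in polynomial time to a solution of $\varphi_0$.*
2. *If the circuit outputs a solution of $\varphi_0$ with probability at least $1/2$, then Algorithm 1 on input $(\varphi,L)$ finds a solution in expected polynomial time. This holds in the listed order and in the random order.*

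*Proof.* Apply Proposition 3 to the weighted formula of Section III E, and take any $L\in[L_0,NL_0]$. The first property was noted in that section. By Propositions 3, 7 and 8, the success probability $P$ of one attempt satisfies

$$\sqrt P\ge\Omega(N^{-4}\epsilon^{5/4})-O^*(\epsilon^{3/2}).$$

The exponent hidden in $O^*$ does not depend on $c_0$, whereas $\epsilon^{1/4}\le N^{-c_0}$. For a sufficiently large absolute constant $c_0$, we obtain $P=\Omega(N^{-8}\epsilon^{5/2})$. The expected number of checks is at most $Lm/P=\operatorname{poly}(N)$. ∎

## IV. Consequences for two input classes

### A. Problems with efficient quantum algorithms

**Corollary 10 (Superpolynomial speed-up).** *An NP search problem has a bounded-error polynomial-time quantum algorithm if and only if it reduces, in classical polynomial time, to running Algorithm 1 on 3-CNF lists for expected polynomial time. Both runtimes refer to inputs that have a witness.*

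*In particular, unless factoring has a randomized polynomial-time algorithm, there is an efficiently constructible family of satisfiable 3-CNF lists that Algorithm 1 solves in expected polynomial time and no randomized classical algorithm solves in polynomial time.*

*Proof.* Let $\varphi_0$ be the Cook–Levin encoding of the verifier. Extend the quantum algorithm so that it also outputs the values of the verifier's wires, and apply Theorem 9. Conversely, a quantum computer can run Algorithm 1 efficiently. For the last claim, apply the reduction to Shor's algorithm [20] on composite integers. Every solution of the resulting formula reveals a nontrivial factor. ∎

### B. Fixed versus evolving angles

Let $K$ be the operator of one passed cycle at a fixed angle, and let $\Pi$ project onto the ground space. The fixed-angle algorithm of Ref. [2] uses a convergence rate $\mu$ with $\|K^r-\Pi\|\le\mu^r$ for all $r\ge1$. Each state preparation runs $r^*\ge1/\ln(1/\mu)$ cycles, which guarantees an output with $\|\Pi\psi_{\rm out}\|\ge7/8$. The preparation therefore succeeds with probability $O(\|\Pi|\varnothing\rangle\|^2)$. With or without amplitude amplification, its cost is

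$$\Omega\Big(\max\Big\{\frac1{\ln(1/\mu)},\ \frac1{\|\Pi|\varnothing\rangle\|}\Big\}\Big).\tag{17}$$

**Theorem 11 (Fixed-angle separation).** *The $n$-variable formulas of Theorem 9 can be chosen so that, whenever $\varphi_0$ is satisfiable, the cost (17) is $2^{n^{\Omega(1)}}$ for every $\theta\in(0,\pi/2]$.*

*Proof.* We use Grigoriev's construction for Tseitin formulas on cubic expanders [21]. It gives an unsatisfiable 3-CNF formula $T$ on $N'$ variables, a constant $c>0$, and a linear functional $\mathcal E$ with $\mathcal E(1)=1$. For every monomial $y_S$, we have $|\mathcal E(y_S)|\le1$. For every clause $C$ of $T$ and $|S|\le cN'$, we have $\mathcal E(V_Cy_S)=0$. Take $N'$ proportional to the input size.

Add a new variable $x$ and the variables of $T$ to $\varphi_0$. For each clause $(l_1\vee l_2\vee l_3)$ of $T$, add a variable $o$ and the clauses $(x\vee l_1\vee o)$ and $(\neg o\vee l_2\vee l_3)$. Every solution has $x$ true. The circuit can satisfy the new clauses by setting $x$ true and each $o$ false. Let $\varphi$ be the formula of Theorem 9 for this enlarged input.

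Suppose first that $\theta\ge2N/\sqrt M$. The switch block has size $M$, and it alone gives

$$\|\Pi|\varnothing\rangle\|^2\le2\cos^{2M}(\theta/2)\le2e^{-N^2}.$$

Now suppose that $\theta<2N/\sqrt M$. There are $n'=O^*(\epsilon^2M)$ variables outside the switch block, so $9n't^2\le1/2$.

We express each variable of $\varphi$ as a Boolean function of at most three variables of $T$. Fix a solution of the original formula, set $x$ false, and set $o=l_2\vee l_3$. Put these values on the output rails $r_{i,0}$, and make all other primary variables true. Give the auxiliary, copied and padding variables their implied values. Under this substitution, each clause indicator of $\varphi$ becomes either zero or a clause indicator of $T$. A monomial $y_S$ in the variables of $\varphi$ has degree at most $3|S|$ and satisfies $|\mathcal E(y_S)|\le3^{|S|}$.

With $D=\lfloor cN'/3\rfloor$, define

$$\chi=|\Theta_+\rangle^{\otimes M}\otimes\sum_{|S|\le D}t^{|S|}\mathcal E(y_S)|S\rangle,$$

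where the first factor is the switch block. For a clause $C$ of $\varphi$, the coefficient of $|S\rangle$ in $\hat V_C\chi$ is $t^{|S|}\mathcal E(V_Cy_S)=0$ if $|S|\le D-3$. Otherwise it is $O((3t)^{|S|})$. By (4),

$$\|P_C\chi\|^2=O\big((9n't^2)^{D-2}\big).$$

Let $\hat x$ be the product of the operators $\hat Z$ on one copy of each of the two rails of $x$. The operator $\hat x-1$ annihilates the ground space and has norm at most $2t^{-2}$. Since $\mathcal E(x)=-1$, we have $\|(\hat x-1)\chi\|\ge2$. Thus $\zeta=(1-\Pi)\chi$ has norm at least $t^2$, and

$$\frac{\sum_C\|P_C\zeta\|^2}{\|\zeta\|^2}=O(mn'^2)\,(9n't^2)^{D-4}=2^{-\Omega(N')}.$$

For any vector $\zeta'$, the decomposition $\zeta-(1-P_C)\zeta'=P_C\zeta+(1-P_C)(\zeta-\zeta')$ is orthogonal. By induction, $\|\zeta-K\zeta\|^2\le\sum_C\|P_C\zeta\|^2$. Hence $\mu\ge1-2^{-\Omega(N')}$.

Since $n$, $N$ and $N'$ are polynomially related, both cases give the claim. ∎

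Theorem 11 rules out an instance-by-instance polynomial equivalence between Algorithm 1 and the fixed-angle algorithm as specified in Ref. [2]. It does not compare their worst-case exponents, and it does not cover fixed-angle runs that stop before the prescribed number of cycles. Its proof also shows that Algorithm 1 can take polynomial time while passing through a spectral gap of size $2^{-n^{\Omega(1)}}$.

## V. Open questions, comments, and future work

### A. Towards natural instances

Repeated clauses are used to keep each block in its two-dimensional ground space and to set the weights in (6). They also contribute to the size of the formulas, whose exponents we have not optimized.

**Open problem (Distinct clauses).** Does Theorem 9 hold for 3-CNF formulas without repeated clauses, checked in an arbitrary order?

It would also be useful to know whether metastable states contribute to the performance on random instances observed in Ref. [1]. Lemma 4 may help here, because it only requires control of one trial path.

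### B. Hardware implementations and noise

Our analysis assumes ideal checks. The computation takes place at inverse-polynomially small angles and in a branch of inverse-polynomially small amplitude. Whether the solver remains universal under a constant rate of noise is open.

## VI. Conclusions

With a linear angle schedule and repeated clauses, the measurement-driven 3-SAT solver is as powerful as a general quantum computer for NP search problems, up to polynomial-time reductions. Assuming that factoring is classically hard, it therefore has a superpolynomial advantage on an explicit family of formulas. The advantage comes from metastable states, and it persists on formulas where the gap-based fixed-angle algorithm needs time $2^{n^{\Omega(1)}}$ at every angle.
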